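\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{KRYLOV'S ESTIMATE FOR DEGENERATE VOLATILITY AND ISAACS EQUATIONS WITH TWO REFLECTING BARRIERS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\hskip4mm
We determine where an It\^o process in $\R^n$ can spend its time when its volatility has only rank $k$, $1\le k\le n$. Krylov's occupation estimate remains true on balls, with the exponent of dimension $k$, if the determinant is replaced by the $k$-th elementary symmetric function and Lebesgue measure by the area on $k$-dimensional Lipschitz surfaces. A finer norm, built from Hessian measures of convex functions, gives an estimate which is two-sided over all martingales in a larger ball, for lower semicontinuous test functions. We identify the Borel sets of space-time which no It\^o process occupies with rank at least $k$. We also show that at almost every time the law of an It\^o process, on the event that the rank is at least $k$, is a superposition of $k$-rectifiable measures. We then consider zero-sum stochastic differential games with two separated reflecting barriers, Lipschitz data, volatility of rank at least $k$, and an additional bounded running cost. If the discontinuities of this cost lie in one of the above sets, the lower and upper values are deterministic and continuous, and they are the unique viscosity solutions of polynomial growth of their Isaacs equations. For every other Borel set the comparison principle fails in some game of this class.

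\section{\large Introduction}

This paper is concerned with zero-sum stochastic differential games whose volatility is degenerate, and with the sets in which their state can spend time. Fleming and Souganidis~\cite{FS} identified the values of a stochastic differential game with viscosity solutions of Isaacs equations. Buckdahn and Li extended this to costs given by backward stochastic differential equations~\cite{BL1}, and then to such equations reflected at two barriers (RBSDEs)~\cite{BL}. RBSDEs with two barriers were introduced by Cvitani\'c and Karatzas~\cite{CK} and solved for separated barriers by Hamad\`ene and Hassani~\cite{HH}. These results on games assume no ellipticity. In return the running cost must be continuous, and two costs are compared in the uniform norm. This matters even for smooth data, because reflection at a smooth barrier acts as a discontinuous cost carried by the contact set. To measure the effect of such a cost, one has to know how long the state can stay in a given set, whatever the players do.

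For non-degenerate volatility the answer is Krylov's estimate~\cite[Ch.~2]{K1}. If $X$ is an It\^o process in $\R^n$ with diffusion matrix $a_t$, and $g\ge0$ vanishes outside a ball, then
\begin{equation}\label{kry}
\E\int_0^T(\det a_t)^{\frac1{n+1}}g(t,X_t)\,dt\le C\|g\|_{L^{n+1}} .
\end{equation}
This inequality underlies the theory of uniformly parabolic equations with measurable data~\cite{CKS}; see~\cite{CTW,K3} for recent refinements. But it is empty when $\rank a_t<n$, hence whenever there are fewer Brownian motions than state variables. One can apply it to $k$-dimensional projections of $X$, but this says nothing about a set whose projections have positive measure. For degenerate equations, uniqueness with discontinuous data has been obtained for discontinuities along hypersurfaces, see Soravia~\cite{So}.

Our first result is the counterpart of \eqref{kry} for every rank. Let $e_k(a)$ be the $k$-th elementary symmetric function of the eigenvalues of $a$. We prove
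\begin{equation}\label{main}
\E\int_0^Te_k(a_t)^{\frac1{k+1}}g(t,X_t)\,dt\le C\Big(\int_0^T\sup_\Sigma\int_\Sigma g(t,\cdot)^{k+1}d\mathcal H^k\,dt\Big)^{\frac1{k+1}},
\end{equation}
where $\Sigma$ runs over the $1$-Lipschitz images of $[0,1]^k$. The constant depends only on $n$, the ball, and first moments of the oscillation of $X$ and of the variation of its drift. No regularity or Markov property of $a_t$ is needed. In fact we prove \eqref{main} with a smaller norm $\|g\|_k$, defined through Hessian measures, and this norm is optimal: for lower semicontinuous $g$ it is comparable to the supremum of the left side over all martingales in the double ball (Theorem~\ref{T31}). The surface integral in \eqref{main} is claimed only as an upper bound.

The null sets of $\|\cdot\|_k$ are exactly the sets which no It\^o process occupies with rank at least $k$ (Theorem~\ref{T41}). Moreover, for almost every $t$ the law of $X_t$ on $\{\rank a_t\ge k\}$ is a superposition of $k$-rectifiable measures (Theorem~\ref{T42}). The closest results of this kind concern measures under a linear differential constraint. They give absolute continuity in full rank~\cite{DR}, and in lower rank they give dimension bounds and the rectifiability of the part with positive $k$-dimensional density~\cite{ADHR}; for symmetric diffusions see also~\cite{EM}. We need no density assumption. The conclusion does not follow from the mere presence of $k$ tangent directions, since Schioppa~\cite{Sc} constructed $k$-dimensional normal currents with purely $2$-unrectifiable support.

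Finally we return to the games of~\cite{BL}, with volatility of rank at least $k$. We extend the existence and uniqueness theorems of that paper to an additional bounded cost whose discontinuities lie in a null set of $\|\cdot\|_k$. This condition on the set is also necessary for comparison to hold in all such games (Theorem~\ref{T51}). We also bound the effect of smooth barriers by the norm of their contact sets (Corollary~\ref{C51}).

Several ingredients are classical. Deriving an occupation estimate from a convex barrier is Krylov's idea, and our contact set argument adapts that of Tso~\cite{Tso}. Hessian measures were developed by Trudinger and Wang~\cite{TW} and Colesanti and Hug~\cite{CH}, and we represent them in Minty's coordinates~\cite{Mi}. Taking a supremum over bounded convex functions imitates the capacity of Bedford and Taylor~\cite{BT}. The new point is that the $n-k$ eigenvalues which a degenerate equation does not control form a Hessian measure of the convex envelope itself. Conversely, Hessian measures solve Fokker--Planck equations of rank at least $k$.

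The plan is the following. Section 2 introduces the norm. The occupation estimate is proved in Section 3, and its null sets are studied in Section 4. Section 5 treats the games. The proofs of Lemma~\ref{L21} and Proposition~\ref{P41} are given in the appendix (Section 6).

\section{\large Preliminaries}

We fix $1\le k\le n$. We write $\B_R$ for the open ball of radius $R$ about the origin, $\mathbb S_+$ for the non-negative symmetric $n\times n$ matrices, and $S_I$ for the principal submatrix of $S$ with index set $I$. We put $e_0=1$ and $d_k(a)=e_k(a)^{1/(k+1)}$. Thus $d_k(a)>0$ if and only if $\rank a\ge k$. Functions on $[0,T]\times\R^n$ are extended by zero to other times, and $\eta_\varepsilon$ is a standard mollifier.

\vskip0.3cm\noindent{\bf 2.1 Hessian measures}\vskip0.3cm

For a Borel function $g\ge0$ on $\R^n$ let
$$\cS_k(g)=\sup\Big\{\int_{\gamma([0,1]^k)}g\,d\mathcal H^k:\ \gamma:[0,1]^k\to\R^n\ \mbox{is $1$-Lipschitz}\Big\}.$$
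A Borel set $E$ is purely $k$-unrectifiable if $\cS_k(1_E)=0$. A measure is $k$-rectifiable if it is absolutely continuous with respect to $\mathcal H^k$ on a Lipschitz image of $\R^k$. A superposition is an integral of a measurable family of measures over a $\sigma$-finite parameter space.

Let $\varphi$ be a Lipschitz convex function on $\R^n$ and $J_s=(I+s\,\partial\varphi)^{-1}$. Its Hessian measures $\mu_j[\varphi]$ are the Radon measures determined by the Steiner formula
\begin{equation}\label{steiner}
\int g(J_s\xi)\,d\xi=\sum_{j=0}^ns^{n-j}\int g\,d\mu_j[\varphi],\qquad s>0,\ g\in C_c(\R^n).
\end{equation}
Their existence and property (i) below are known~\cite{CH,TW}. A complete proof is in the appendix.

\begin{lemma}\label{L21}
{\rm(i)} $\mu_k[\varphi]=e_{n-k}(D^2\varphi)\,dx$ if $\varphi$ is smooth, and $\mu_k[c\varphi]=c^{n-k}\mu_k[\varphi]$ for $c>0$. If $\varphi_j\to\varphi$ locally uniformly with bounded Lipschitz constants, then $\mu_k[\varphi_j]\to\mu_k[\varphi]$ vaguely.

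{\rm(ii)} If $v$ is $C^2$ on an open set, then $\mu_k[\varphi]\ge e_{n-k}(D^2v)\,dx$ on $\{\varphi=v\}$.

{\rm(iii)} $\mu_k[\varphi]$ is a superposition of $k$-rectifiable measures. If $\varphi$ is $1$-Lipschitz and $g\ge0$ vanishes outside $\B_R$, then $\int g\,d\mu_k[\varphi]\le C(n,R)\,\cS_k(g)$.
\end{lemma}

\begin{definition}
Let $\cP$ be the set of functions $\varphi:\R\times\R^n\to\R$ which are convex and $1$-Lipschitz in $x$ and satisfy $0\le\varphi(t,x)-\varphi(s,x)\le1$ for $s\le t$. We put $\nu_k[\varphi](dt,dx)=dt\,\mu_k[\varphi(t,\cdot)](dx)$ and, for Borel $g$,
$$\|g\|_k=\sup_{\varphi\in\cP}\Big(\int|g|^{k+1}d\nu_k[\varphi]\Big)^{\frac1{k+1}}.$$
\end{definition}

For $k=n$ this is the norm of $L^{n+1}$. If $g\ge0$ vanishes for $|x|\ge R$, Lemma~\ref{L21}(iii) gives, with an upper integral on the right,
\begin{equation}\label{surf}
\|g\|_k^{k+1}\le C(n,R)\int\cS_k\big(g(t,\cdot)^{k+1}\big)\,dt .
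\end{equation}
The class $\cP$ is stable under mollification. By Helly's theorem, every sequence in $\cP$ with $\varphi_j(0,0)$ bounded has a subsequence which converges for each $t$, locally uniformly in $x$. By Lemma~\ref{L21} and dominated convergence, the measures $\nu_k[\varphi_j]$ converge vaguely along it. Likewise $\nu_k[\varphi*\eta_\varepsilon]\to\nu_k[\varphi]$.

\begin{lemma}\label{L22}
If $g_j\ge0$ are upper semicontinuous with compact support and $g_j\downarrow g$, then $\|g_j\|_k\downarrow\|g\|_k$.
\end{lemma}
\noindent{\bf Proof}. Choose $\varphi_j$ optimal up to $1/j$ for $g_j$, with $\varphi_j(0,0)=0$, and a subsequential limit $\varphi$. For each $i$,
$$\lim_j\|g_j\|_k^{k+1}\le\limsup_j\int g_i^{k+1}d\nu_k[\varphi_j]\le\int g_i^{k+1}d\nu_k[\varphi].$$
Let $i\to\infty$.\qed

\vskip0.3cm\noindent{\bf 2.2 Two auxiliary inequalities}\vskip0.3cm

\begin{lemma}\label{L23}
Let $q,g\ge0$ and $S\in\mathbb S_+$.

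{\rm(i)} For $a\in\mathbb S_+$ we have $e_k(a)\,q\det S\le(q+\tr aS)^{k+1}e_{n-k}(S)$.

{\rm(ii)} If $q+\tr aS\ge d_k(a)g$ for all $a\in\mathbb S_+$, then for all $S'\in\mathbb S_+$
$$q\det(S+S')\ge\big(g/(k+1)\big)^{k+1}e_{n-k}(S').$$
\end{lemma}
\noindent{\bf Proof}. (i) Let $S$ be diagonal with entries $s_i$. By Hadamard's inequality,
$$e_k(a)\,q\det S\le\sum_{|I|=k}\Big(q\prod_{i\in I}a_{ii}s_i\Big)\prod_{i\notin I}s_i .$$
Each factor in the bracket is at most $q+\tr aS$.

(ii) We may assume that $q>0$, $S>0$ and that $S'$ is diagonal. For $|I|=k$ take $a=qS_I^{-1}$, extended by zero. The hypothesis becomes $q\det S_I\ge(g/(k+1))^{k+1}$. Now use $\det(S+S')\ge\sum_{|I|=k}\det S_I\prod_{i\notin I}S'_{ii}$.\qed

\begin{lemma}\label{L24}
Let $\chi$ be smooth, non-decreasing in $t$ and convex in $x$, with $|\chi|+|D\chi|\le L$ on $[0,T]\times\B_R$. Then
$$\int_0^T\!\!\int_{\B_R}\chi_t\det D^2\chi\le C(n,R)L^{n+1}.$$
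\end{lemma}
\noindent{\bf Proof}. The map $\mathcal L_\chi=(\chi-x\cdot D\chi,\,D\chi)$ has Jacobian $\chi_t\det D^2\chi$, and its image has volume at most $CL^{n+1}$. After adding $\varepsilon(t+|x|^2)$ to $\chi$ it is injective. Indeed, if $D\chi(t,x)=D\chi(s,y)=p$ and $t<s$, then $\chi(t,x)-p\cdot x\le\chi(t,y)-p\cdot y<\chi(s,y)-p\cdot y$. If $t=s$, then $x=y$ by strict convexity. Let $\varepsilon\to0$.\qed

\section{\large Occupation Estimates for Degenerate It\^o Processes}

By an It\^o process we mean a continuous semimartingale $X=X_0+N+A$ in $\R^n$, on any filtered probability space, whose local martingale part satisfies $d\langle N\rangle_t=2a_t\,dt$. The finite variation part $A$ may be singular. We put
$$\|X\|=\E\Big[\sup_{t\le T}|X_t-X_0|+{\rm Var}_{[0,T]}A\Big].$$
For Borel $g\ge0$ let $V_R(g)$ be the supremum of $\E\int_0^Td_k(a_t)g(t,X_t)\,dt$ over all It\^o martingales with values in $\overline\B_{2R}$.

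\begin{theorem}\label{T31}
Let $g\ge0$ be a Borel function on $[0,T]\times\R^n$ which vanishes for $|x|\ge R$. There is $C=C(n,R)$ such that:

{\rm(i)} for every It\^o process with $\|X\|<\infty$,
\begin{equation}\label{est}
\E\int_0^Td_k(a_t)\,g(t,X_t)\,dt\le C(1+\|X\|)\,\|g\|_k ;
\end{equation}

{\rm(ii)} if $g$ is lower semicontinuous, then $C^{-1}\|g\|_k\le V_R(g)\le C\|g\|_k$.
\end{theorem}

Inequality \eqref{main} follows from \eqref{est} and \eqref{surf}. A dilation of $x$ changes all quantities by factors depending only on $n$ and $R$, so we take $R=1$ in the proofs. We start with a maximum principle.

\begin{lemma}\label{L31}
Let $1\le r\le2$, and let $v$ be smooth near $\overline Q=[t_0,t_1]\times\overline\B_r$, with $v\ge0$ where $t=t_1$ or $|x|=r$. Let $g\ge0$ be Borel. Suppose that at each point of $\overline Q$ there is a positive definite $a$ with $v_t+\tr(aD^2v)\le d_k(a)g$. Then $-\min_{\overline Q}v\le C(n)\|g\|_k$.
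\end{lemma}
\noindent{\bf Proof}. Assume $M=-\min v>0$. For $|p|\le M/8$ put
$$c(t,p)=\min_{s\in[t,t_1],\ |y|\le r}\big(v(s,y)\wedge0-p\cdot y\big),\qquad
\varphi(t,x)=\max_{|p|\le M/8}\big(p\cdot x+c(t,p)\big),$$
and continue $\varphi$ constantly for $t<t_0$ and $t>t_1$. The function $c$ is continuous and non-decreasing in $t$, and
$$c(t_1,p)=-r|p|\ge-M/4,\qquad -M-r|p|\le c(t_0,p)\le-3M/4 .$$
Hence $\varphi/M\in\cP$, and $\varphi\le v$ on $\overline Q$. Let $\Gamma$ be the set of interior points of $\overline Q$ where $\varphi=v$. On $\Gamma$ we have $v_t\ge0$ and $D^2v\ge0$.

Let $|p|<M/8$ and $-3M/4<c<-M/4$. Take the largest $t$ with $c(t,p)=c$. Then $t_0<t<t_1$, and the minimum defining $c(t,p)$ is attained at a point $(t,x)$ with this same $t$. There $v\wedge0=c+p\cdot x<0$. So $(t,x)$ is an interior point, it belongs to $\Gamma$, and $\mathcal L_v(t,x)=(c,p)$. Thus $\mathcal L_v(\Gamma)$ has volume at least $c_nM^{n+1}$. The area formula, Lemma~\ref{L23}(i) and Lemma~\ref{L21}(ii) give
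$$c_nM^{n+1}\le\int_\Gamma v_t\det D^2v\le\int_\Gamma g^{k+1}e_{n-k}(D^2v)\le\int g^{k+1}d\nu_k[\varphi]\le M^{n-k}\|g\|_k^{k+1}.\eqno\qed$$

\begin{lemma}\label{L32}
Let $0\le g\in C_c^\infty((0,T)\times\B_1)$, $g\not\equiv0$. There is a number $M>0$ with
\begin{equation}\label{M}
C^{-1}\|g\|_k\le M\le\min\{V_1(g),\,C\|g\|_k\},\qquad C=C(n),
\end{equation}
and, for all small $\varepsilon$, a smooth $\Psi\in8M\cP$ such that, with $g_\varepsilon=g*\eta_\varepsilon*\eta_\varepsilon$,
\begin{equation}\label{psi}
\Psi_t+\tr(aD^2\Psi)\ge d_k(a)\,g_\varepsilon\quad\mbox{on }\R\times\R^n,\ \mbox{for all }a\in\mathbb S_+ .
\end{equation}
\end{lemma}
\noindent{\bf Proof}. {\it Step 1.} Let $(a^i)$ be a dense sequence of positive definite matrices and $Q=(0,T)\times\B_2$. By the Evans--Krylov theory~\cite[Ch.~6]{K2}, the uniformly parabolic Bellman equation
$$\partial_tv_m+\min_{i\le m}\{\tr(a^iD^2v_m)-d_k(a^i)g\}=0\ \mbox{ in }Q,\qquad v_m=0\ \mbox{ if }t=T\mbox{ or }|x|=2,$$
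has a solution in $C^{1,2}(Q)\cap C(\overline Q)$. By the maximum principle $0\ge v_m\ge v_{m+1}$, and $v_1\not\equiv0$. Put $\psi=\lim v_m$ and $M=\sup_Q|\psi|$.

Let $i(t,x)$ be a Borel choice of a minimizing index. The equation $dX=(2a^{i(s,X)})^{1/2}dB$ has bounded, measurable, uniformly non-degenerate coefficients, so it has a weak solution from each $(t,x)$ \cite[Section 2.6]{K1}. Keep this solution constant before $t$ and after it leaves $\B_2$. It\^o's formula gives $-v_m(t,x)=\E\int d_k(a_s)g(s,X_s)\,ds\le V_1(g)$.

Next, given $\varepsilon>0$, choose a slightly smaller cylinder on whose lateral and terminal boundary $v_m>-\varepsilon$. There a fine mollification of $v_m+\varepsilon$ satisfies the hypotheses of Lemma~\ref{L31} with $g+\varepsilon1_Q$, because only finitely many $a^i$ occur. Letting $\varepsilon\to0$ and exhausting $Q$, we get $|v_m|\le C\|g\|_k$. This proves the upper bounds in \eqref{M}.

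{\it Step 2.} For $m\ge i$ we have $\partial_tv_m+\tr(a^iD^2v_m)\ge d_k(a^i)g$. Therefore
$$\psi_t+\tr(aD^2\psi)\ge d_k(a)g$$
in the sense of distributions, for all $a\in\mathbb S_+$. Choose $\delta\le1/8$ such that $g$ is supported in $(3\delta,T-3\delta)\times\B_{1-3\delta}$, and let $\varepsilon<\delta/2$. On $[\delta,T-\delta]\times\B_{7/4}$ the function $\psi*\eta_\varepsilon$ takes values in $[-M,0]$. It is non-decreasing in $t$ (take $a=0$) and convex in $x$ (take $a$ large). Continue it constantly in time, and put
$$\Psi^0=\max\{\psi*\eta_\varepsilon,\ M(8|x|-12)\}\ \mbox{ for }|x|<7/4,\qquad \Psi^0=M(8|x|-12)\ \mbox{ otherwise}.$$
The maximum is given by the second term for $|x|\ge3/2$ and by the first for $|x|\le11/8$. Hence $\Psi^0\in8M\cP$. The function $\Psi=\Psi^0*\eta_\varepsilon$ satisfies \eqref{psi} on $[2\delta,T-2\delta]\times\B_1$. Elsewhere $g_\varepsilon=0$ and the left side of \eqref{psi} is non-negative.

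{\it Step 3.} Let $\varphi\in\cP$ be smooth. Apply Lemma~\ref{L24} to $\chi=\Psi+M\varphi$, normalized by $\chi(0,0)=0$. Together with Lemma~\ref{L23}(ii), this yields
$$M^{n-k}\int g_\varepsilon^{k+1}d\nu_k[\varphi]\le C\int_0^T\!\!\int_{\B_1}\chi_t\det D^2\chi\le CM^{n+1}.$$
Let $\varepsilon\to0$, and pass to general $\varphi\in\cP$ by mollification. We obtain $\|g\|_k\le CM$.\qed

\begin{proposition}\label{P31}
Let $g\ge0$ be upper semicontinuous with compact support in $\R\times\B_R$, and let $\kappa>C(n,R)\|g\|_k$. Then there is a smooth $\Psi\in\kappa\cP$ with
$$\Psi_t+\tr(aD^2\Psi)\ge d_k(a)\,g\quad\mbox{on }\R\times\R^n,\ \mbox{for all }a\in\mathbb S_+ .$$
\end{proposition}
\noindent{\bf Proof}. Choose smooth $g_j\downarrow g$ with compact support in $\R\times\B_R$ and $g_j>g$ on the support of $g$. By Lemma~\ref{L22}, $\|g_j\|_k\to\|g\|_k$. For fixed $j$ and small $\varepsilon$ we have $(g_j)_\varepsilon\ge g$. Apply Lemma~\ref{L32}, whose constants do not depend on the time interval.\qed

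\medskip\noindent{\bf Proof of Theorem~\ref{T31}}. (i) First let $g$ be as in Proposition~\ref{P31}. Since $|D\Psi|\le\kappa$, It\^o's formula gives, along a localizing sequence of stopping times $\tau$,
$$\E\int_0^\tau d_k(a_t)g(t,X_t)\,dt\le\kappa\,\E\big[1+|X_\tau-X_0|+{\rm Var}_{[0,T]}A\big].$$
So \eqref{est} holds for such $g$. In particular
\begin{equation}\label{rho}
\rho(G)=\E\int_0^Td_k(a_t)1_G(t,X_t)\,dt
\end{equation}
is a Radon measure on $[0,T]\times\B_R$. Inner regularity extends \eqref{est} to Borel $g$.

(ii) The upper bound follows from (i). The lower bound holds for $g\in C_c^\infty((0,T)\times\B_R)$ by \eqref{M}. A lower semicontinuous $g$ is, on $(0,T)\times\B_R$, an increasing limit of such functions. Both $\|\cdot\|_k$ and $V_R$ are continuous along increasing sequences.\qed

\medskip
For functions independent of time the exponent improves to that of Aleksandrov's estimate in dimension $k$.

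\begin{corollary}\label{C31}
If $g\ge0$ is Borel on $\R^n$ and vanishes outside $\B_R$, and $\|X\|<\infty$, then
$$\E\int_0^Te_k(a_t)^{1/k}g(X_t)\,dt\le C(n,R)\,\|X\|\,\cS_k(g^k)^{1/k}.$$
\end{corollary}
\noindent{\bf Proof}. As above, we may assume that $g$ is upper semicontinuous with compact support in $\B_R$. Let $\varsigma>\cS_k(g^k)$. By \eqref{surf}, Proposition~\ref{P31} applies to $1_{[0,r]}(t)g(x)^{k/(k+1)}$ with $\kappa=C(r\varsigma)^{1/(k+1)}$. Choose $r$ so that $r=2\kappa$; then $\kappa=C'\varsigma^{1/k}$. The mean $\overline\Psi$ of $\Psi$ over $t\in[0,r]$ is convex and $\kappa$-Lipschitz, and
$$\tfrac12+\tr(aD^2\overline\Psi)\ge(e_k(a)g^k)^{1/(k+1)}\quad\mbox{for all }a\in\mathbb S_+ .$$
Scaling $a$ so that $e_k(a)g^k=1$, we find
\begin{equation}\label{ell}
\tr(aD^2\overline\Psi)\ge\tfrac12\,e_k(a)^{1/k}g\quad\mbox{for all }a\in\mathbb S_+ .
\end{equation}
Apply It\^o's formula to $\overline\Psi(X)$.\qed

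\section{\large Negligible Sets and Rectifiability of the Laws}

\begin{definition}
A Borel set $E\subset[0,T]\times\R^n$ is $k$-negligible if $\|1_E\|_k=0$.
\end{definition}

The $n$-negligible sets are the Lebesgue null sets. By \eqref{surf}, $E$ is $k$-negligible if almost all its time slices are purely $k$-unrectifiable, whatever their Hausdorff dimension.

Let $\lambda_1(a)\ge\dots\ge\lambda_n(a)$ be the eigenvalues of $a$, and put
$$\cA_K=\{a\in\mathbb S_+:\ \tr a\le K,\ \ \lambda_k(a)+\dots+\lambda_n(a)\ge1\}.$$
This set is compact and convex, and its elements have rank at least $k$.

\begin{theorem}\label{T41}
A Borel set $E\subset[0,T]\times\R^n$ is $k$-negligible if and only if every It\^o process satisfies
\begin{equation}\label{null}
\int_0^T1_E(t,X_t)\,1_{\{\rank a_t\ge k\}}\,dt=0\quad\mbox{a.s.}
\end{equation}
If $E$ is not $k$-negligible, then for some $K$ there is a martingale, started from a point $(t,x)$ and with $a_s\in\cA_K$ on $[t,T]$, which spends positive expected time in $E$.
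\end{theorem}

The martingales in Theorem~\ref{T31}(ii) have no common bound on their volatility, so the converse part needs another argument. For a compact $E\subset(0,T)\times\R^n$ choose $g_j\in C_c^\infty((0,T)\times\R^n)$ with $1\ge g_j\downarrow1_E$, and put
\begin{equation}\label{wj}
w_j(t,x)=\sup_a\E\int_t^Tg_j\Big(s,\,x+\int_t^s\sqrt{2a_r}\,dB_r\Big)ds .
\end{equation}
The supremum is over progressively measurable $\cA_K$-valued processes on the $n$-dimensional Wiener space.

\begin{proposition}\label{P41}
If $E$ is not $k$-negligible, then for $K$ large enough $\overline w=\lim_jw_j$ is not identically zero.
\end{proposition}

The proof is given in the appendix.

\medskip\noindent{\bf Proof of Theorem~\ref{T41}}. If $E$ is $k$-negligible, stop $X$ so that $\|X\|<\infty$ and apply \eqref{est} to $1_{E\cap\{|x|<R\}}$. This gives \eqref{null}.

If $E$ is not $k$-negligible, we may assume by inner regularity that it is a compact subset of $(0,T)\times\R^n$. Take $(t,x)$ with $\overline w(t,x)>0$. The laws of the continuous martingales started at $(t,x)$ with $a_s\in\cA_K$ form a weakly compact set. Indeed, they are tight with uniformly bounded moments. As $\cA_K$ is compact and convex, the constraint says that $X_s\cdot SX_s-2s\max_{a\in\cA_K}\tr aS$ is a supermartingale for every symmetric $S$, and this condition is closed. Let $P$ be a limit of laws which are $1/j$-optimal for $w_j(t,x)$. Then $\E^P\int_t^Tg_i(s,X_s)\,ds\ge\overline w(t,x)$ for each $i$. Letting $i\to\infty$ proves the last assertion. Kept constant before $t$, this martingale violates \eqref{null}.\qed

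\begin{theorem}\label{T42}
Let $X$ be an It\^o process. For almost every $t$ the measure
$$m_t=P\{X_t\in\cdot\,,\ \rank a_t\ge k\}$$
is a superposition of $k$-rectifiable measures. In particular it vanishes on all purely $k$-unrectifiable sets.
\end{theorem}
\noindent{\bf Proof}. Stop $X$ so that $\|X\|<\infty$, and consider the measure $\rho$ of \eqref{rho} on $Q=(0,T)\times\B_R$. We have $\int g\,d\rho\le C_0\|g\|_k$ for some $C_0$, and we may assume $\rho\ne0$. Let $\cP^0$ consist of the $\varphi\in\cP$ which are right-continuous in $t$ and satisfy $|\varphi(\cdot,0)|\le1$. It is compact in $L^1_{loc}$, and $\varphi\mapsto\nu_k[\varphi]$ is vaguely continuous on it. For a probability $\pi$ on $\cP^0$ put $\nu^\pi=\int\nu_k[\varphi]\,\pi(d\varphi)$.

Consider $\int g^{k+1}d\nu^\pi$ for $g$ in the convex set $\{g\in C_c(Q):\ g\ge0,\ \int g\,d\rho=1\}$. This expression is convex in $g$, and affine and continuous in $\pi$. For each $g$ its maximum over $\pi$ is at least $C_0^{-k-1}$. By the minimax theorem there is a single $\pi$ with
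$$\int g\,d\rho\le C_0\|g\|_{L^{k+1}(\nu^\pi)}\quad\mbox{for all }0\le g\in C_c(Q).$$
Hence $\rho\ll\nu^\pi$. A convex combination over countably many radii and stopping times gives one $\pi$ with $dt\,m_t\ll\nu^\pi$. Thus $m_t\ll\int\mu_k[\varphi(t,\cdot)]\,\pi(d\varphi)$ for almost every $t$. The last measure is a superposition of $k$-rectifiable measures, by the explicit formula in the proof of Lemma~\ref{L21}(iii). This property is preserved under multiplication by a density.\qed

\begin{remark}\rm
The same barrier shows that a $k$-varifold $\mathbf V$ in $\R^n$ with locally bounded first variation gives no mass to purely $k$-unrectifiable sets, even if it is not rectifiable. Let $a(x)$ be the mean of the projections onto its planes at $x$. Then $0\le a\le I$ and $\tr a=k$, so $e_k(a)>0$. For a compact purely $k$-unrectifiable $E$, \eqref{ell} holds with $g=1_E$ and a $\kappa$-Lipschitz $\overline\Psi$, where $\kappa$ is arbitrarily small. Testing the first variation with $\zeta D\overline\Psi$, for a fixed cut-off $\zeta$, gives $\int_Ee_k(a)^{1/k}d\|\mathbf V\|\le C\kappa$.
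\end{remark}

\section{\large Isaacs Equation with Obstacles and Discontinuous Cost: Existence and Uniqueness Theorem}

We use the framework of~\cite{BL}. The control sets $U$ and $V$ are compact metric spaces, and $B$ is the coordinate process on a Wiener space of any finite dimension. We assume:

\medskip\noindent(H5.1) The functions $b,\sigma$ of $(t,x,u,v)$, $f$ of $(t,x,y,z,u,v)$, $h,h'$ of $(t,x)$, and $\Phi$ of $x$ are continuous, and uniformly Lipschitz in $(x,y,z)$. Moreover $h<h'$ and $h(T,\cdot)\le\Phi\le h'(T,\cdot)$.

\smallskip\noindent(H5.2) $\rank\sigma(t,x,u,v)\ge k$ for all $(t,x,u,v)$.

\medskip\noindent Let $\ell(t,x,u,v)$ be a bounded Borel function. We say that its discontinuities lie in $E$ if it is continuous at every $(t,x,u,v)$ with $(t,x)\notin E$.

For progressively measurable controls $u,v$, let $X$ solve $dX=b\,ds+\sigma\,dB$ with $X_t=x$. Put $J(t,x;u,v)=Y_t$, where $(Y,Z,K^+,K^-)$ solves, in the sense of~\cite{HH},
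$$\begin{array}{l}
-dY_s=\big[f(s,X_s,Y_s,Z_s,u_s,v_s)+\ell(s,X_s,u_s,v_s)\big]ds+dK_s^+-dK_s^--Z_s\,dB_s,\\[1mm]
Y_T=\Phi(X_T),\qquad h(s,X_s)\le Y_s\le h'(s,X_s).
\end{array}$$
The process $K^+$ increases only when $Y=h$, and $K^-$ only when $Y=h'$. The lower value is
$$W(t,x)={\rm essinf}_\beta\,{\rm esssup}_u\,J(t,x;u,\beta(u)),$$
where $\beta$ runs over the nonanticipative strategies of the second player. Its Isaacs equation is
\begin{equation}\label{isaacs}
\min\big\{W-h,\ \max[-W_t-H(t,x,W,DW,D^2W),\ W-h']\big\}=0,\quad W(T,\cdot)=\Phi,
\end{equation}
where, with $a=\frac12\sigma\sigma^T$,
$$H(t,x,y,p,S)=\sup_{u\in U}\inf_{v\in V}\{\tr aS+b\cdot p+f(t,x,y,p\sigma,u,v)+\ell(t,x,u,v)\}.$$
As usual~\cite{CIL}, subsolutions are upper semicontinuous and are tested with the upper semicontinuous envelope $H^*$ of the Hamiltonian. Supersolutions are lower semicontinuous and are tested with $H_*$. All sub- and supersolutions below have polynomial growth and satisfy the corresponding terminal inequality.

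\begin{lemma}[{\cite[Proposition 3.1, Theorems 4.1 and 5.1]{BL}}]\label{L51}
Assume {\rm(H5.1)} and $\ell=0$. Then $W$ is deterministic, continuous, of linear growth, and a viscosity solution of \eqref{isaacs}. Every subsolution lies below every supersolution.
\end{lemma}

The same holds without barriers, for continuous sub- and supersolutions~\cite{BL1}. The main result of this section is the following.

\begin{theorem}\label{T51}
For a Borel set $E\subset[0,T]\times\R^n$ the following are equivalent.

{\rm(i)} $E$ is $k$-negligible.

{\rm(ii)} For all data satisfying {\rm(H5.1)} and {\rm(H5.2)}, and every bounded Borel $\ell$ whose discontinuities lie in $E$, every subsolution of \eqref{isaacs} lies below every supersolution.

\noindent In this case $W$ is deterministic and continuous, and it is the unique viscosity solution of \eqref{isaacs} of polynomial growth.
\end{theorem}

The proof rests on a maximum principle in the norm $\|\cdot\|_k$.

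\begin{proposition}\label{P51}
Assume {\rm(H5.1)}, {\rm(H5.2)} and $\ell=0$. Let $g:[0,T]\times\R^n\to[0,G]$ be upper semicontinuous. Let $u_1$ be a subsolution of \eqref{isaacs} with Hamiltonian $H+g$, and $u_2$ a supersolution with Hamiltonian $H-g$. Then for all $R\ge1$
\begin{equation}\label{abp}
u_1-u_2\le\big(C_R\|g1_{\{|x|\le R\}}\|_k+CGR^{-2}\big)(1+|x|^2).
\end{equation}
The constants depend only on $n,T,b,\sigma$ and the Lipschitz constant $c_f$ of $f$ in $(y,z)$, and $C$ does not depend on $R$. The same holds without barriers if $u_1,u_2$ are continuous.
\end{proposition}
\noindent{\bf Proof}. By (H5.2) and compactness, $d_k(a(t,x,u,v))$ has a positive lower bound for $|x|\le R$. So for any $\kappa>C_R\|g1_{\{|x|\le R\}}\|_k$, Proposition~\ref{P31} gives a smooth $\Psi\in\kappa\cP$ with $\Psi(0,0)=0$ and
$$\Psi_t+\tr\big(a(t,x,u,v)D^2\Psi\big)\ge g1_{\{|x|\le R\}}\quad\mbox{for all }(t,x,u,v).$$
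Put $\Lambda=(2\kappa+GR^{-2})e^{\lambda(T-t)}(1+|x|^2)$ and $\theta=\Psi-\Lambda$, with $\lambda>0$. Then $-2\Lambda\le\theta\le0$ and $g1_{\{|x|>R\}}\le\Lambda$. Since $b$ and $\sigma$ have linear growth,
$$|\tr aD^2\Lambda|+|b\cdot D\theta|+c_f(|\theta|+|D\theta\,\sigma|)\le C_1\Lambda,$$
with $C_1$ independent of $R,\kappa,\lambda$. Taking $\lambda=C_1+1$ we obtain, for all $(u,v)$,
\begin{equation}\label{theta}
\theta_t+\tr aD^2\theta+b\cdot D\theta-c_f(|\theta|+|D\theta\,\sigma|)\ge g .
\end{equation}

We claim that $u_1+\theta$ is a subsolution for $H$. Let $u_1+\theta-\phi$ have a local maximum, so that $\phi-\theta$ is a test function for $u_1$. If $u_1\le h$ at that point, then $u_1+\theta\le h$. Otherwise $u_1+\theta\le u_1\le h'$ and
$$(\phi-\theta)_t+H\big(t,x,u_1,D(\phi-\theta),D^2(\phi-\theta)\big)+g\ge0 .$$
By \eqref{theta} this implies $\phi_t+H(t,x,u_1+\theta,D\phi,D^2\phi)\ge0$, which proves the claim. Symmetrically $u_2-\theta$ is a supersolution for $H$. Lemma~\ref{L51} gives $u_1-u_2\le-2\theta\le4\Lambda$.\qed

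\medskip\noindent{\bf Proof of Theorem~\ref{T51}}. Assume (i). Let $\underline\ell_j\le\ell\le\overline\ell_j$ be the $j$-Lipschitz inf- and sup-convolutions of $\ell$ in $(t,x,u,v)$. Denote by $\underline W_j,\overline W_j$ and $\underline H_j,\overline H_j$ the corresponding lower values and Hamiltonians. Lemma~\ref{L51} applies to them, after adding $\underline\ell_j$ or $\overline\ell_j$ to $f$.

The continuous functions $g_j=\max_{u,v}(\overline\ell_j-\underline\ell_j)$ decrease and are bounded by $G=2\sup|\ell|$. By Dini's theorem on $U\times V$, they tend to zero outside $E$. Hence $\|g_j1_{\{|x|\le R\}}\|_k\to0$ by Lemma~\ref{L22}. As $\overline W_j$ is a subsolution for $\underline H_j+g_j$, Proposition~\ref{P51} gives \eqref{abp} for $\overline W_j-\underline W_j$, with constants independent of $j$. Let $j\to\infty$ and then $R\to\infty$. We find that $\overline W_j-\underline W_j\to0$ locally uniformly.

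By the comparison theorem for RBSDEs~\cite{HH}, $\underline W_j\le W\le\overline W_j$ a.s., and the two sequences are monotone. So $W$ is deterministic and continuous, and it is their common locally uniform limit. We have $\underline H_j\le H_*\le H^*\le\overline H_j$. Thus $\underline W_j$ is a subsolution and $\overline W_j$ a supersolution of \eqref{isaacs}, and $W$ is a solution by stability. If $u_1$ is any subsolution and $u_2$ any supersolution, Lemma~\ref{L51} gives $u_1\le\overline W_j$ and $u_2\ge\underline W_j$. Hence $u_1\le W\le u_2$. This proves (ii) and the last assertion.

Now suppose that (i) fails. The measures $\nu_k[\varphi]$ have no atoms. Removing a countable dense set and using inner regularity, we find a compact $E_0\subset E\cap((0,T)\times\R^n)$ with empty interior which is not $k$-negligible. Let $K$ and $\overline w$ be given by Proposition~\ref{P41} for $E_0$. Take $U=\cA_K$, let $V$ be a point, and put
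$$\sigma=\sqrt{2u},\quad b=0,\quad f=\Phi=0,\quad h=-1,\quad h'=T+1,\quad \ell=1_{E_0}.$$
These data are admissible in (ii). With $F(S)=\max_{a\in\cA_K}\tr aS$ we have $H_*=F$ and $H^*=F+1_{E_0}$. In particular $0$ is a solution of \eqref{isaacs}. The function $w_j$ of \eqref{wj} takes values in $[0,T]$, so it solves \eqref{isaacs} with Hamiltonian $F+g_j$. The decreasing limit $\overline w$ is therefore a subsolution for every $F+g_i$, hence for $H^*$. Since $\overline w$ is positive somewhere, (ii) fails.\qed

\begin{remark}\rm
The proof applies unchanged to the upper value, with $\inf_v\sup_u$ in the Hamiltonian. If the two Hamiltonians agree and $E$ is $k$-negligible, uniqueness shows that the game has a value.
\end{remark}

Proposition~\ref{P51} also measures the effect of the reflection.

\begin{corollary}\label{C51}
Assume {\rm(H5.1)}, {\rm(H5.2)} and $\ell=0$. Suppose that $h,h'\in C^{1,2}$ and that $|\phi_t+H(t,x,\phi,D\phi,D^2\phi)|\le G$ for $\phi=h$ and $\phi=h'$. Let $W^0$ be the lower value of the game without barriers. Then $W-W^0$ is bounded by the right side of \eqref{abp} with $g=G1_{\{W=h\}}$, and $W^0-W$ by the same expression with $g=G1_{\{W=h'\}}$. In particular $W=W^0$ if both contact sets are $k$-negligible.
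\end{corollary}
\noindent{\bf Proof}. Let $W-\phi$ have a local maximum. If $W>h$ at that point, then $\phi_t+H\ge0$ by \eqref{isaacs}. If $W=h$, then $h-\phi$ also has a local maximum, so $\phi_t+H\ge-G$. Thus $W$ is a subsolution of the equation without barriers with Hamiltonian $H+G1_{\{W=h\}}$. Symmetrically it is a supersolution for $H-G1_{\{W=h'\}}$. Apply Proposition~\ref{P51}.\qed

\section{\large Appendix}

\noindent{\bf 6.1 The proof of Lemma~\ref{L21}}\vskip0.3cm

The map $J=J_1$ is the gradient of the convex conjugate of $\varphi+|x|^2/2$. It is $1$-Lipschitz, and almost everywhere $DJ$ is symmetric with eigenvalues $\alpha_i\in[0,1]$. The map $\xi\mapsto J\xi+s(\xi-J\xi)$ is a bi-Lipschitz bijection of $\R^n$, and its composition with $J_s$ is $J$. Its Jacobian is $\prod_i(\alpha_i+s(1-\alpha_i))$. Changing variables, we obtain \eqref{steiner} with
\begin{equation}\label{minty}
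\mu_k[\varphi]=J_\#(p_k\,d\xi),\qquad p_k=\sum_{|I|=k}\prod_{i\in I}\alpha_i\prod_{i\notin I}(1-\alpha_i)\le\sum_{|I|=k}\det(DJ)_I .
\end{equation}

(i) For smooth $\varphi$ the left side of \eqref{steiner} equals $\int g\det(I+sD^2\varphi)\,dx$. Replacing $\varphi$ by $c\varphi$ replaces $s$ by $cs$. If $\varphi_j\to\varphi$, the maps $J_s$ converge pointwise, and $|J_s\xi-\xi|\le s\,{\rm Lip}\,\varphi_j$. So the polynomials in \eqref{steiner} converge, and with them their coefficients.

(ii) The Hessians of $\varphi*\eta_\varepsilon$ converge almost everywhere to the Aleksandrov Hessian $\nabla^2\varphi$. By (i) and Fatou's lemma, $\mu_k[\varphi]\ge e_{n-k}(\nabla^2\varphi)\,dx$. At a density point of $\{\varphi=v\}$ where $\varphi$ has a second order expansion, $\nabla^2\varphi=D^2v$.

(iii) For $|I|=k$ write $\xi=(\xi',\xi'')$, where $\xi'$ collects the coordinates in $I$. Put
$$m^{I,\xi''}=J(\cdot,\xi'')_\#\big(\det(DJ)_I\,d\xi'\big),$$
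with density zero where $J$ is not differentiable. By \eqref{minty}, $\mu_k[\varphi]\le\sum_I\int m^{I,\xi''}d\xi''$.

The map $J(\cdot,\xi'')$ is injective on the set where the density is positive. Indeed, suppose it takes the same value at $\xi'$ and $\xi'+z$, $z\ne0$. The function $r\mapsto J(\xi'+rz,\xi'')\cdot(z,0)$ is non-decreasing, hence constant on $[0,1]$. So $(DJ)_I$ is singular at $(\xi',\xi'')$ if it exists. Also $\det(DJ)_I$ is at most the $k$-dimensional Jacobian of $J(\cdot,\xi'')$. By the area formula, $m^{I,\xi''}$ is at most $\mathcal H^k$ restricted to the image of $J(\cdot,\xi'')$, and the same is true locally in $\xi'$. This gives the superposition. If $\varphi$ is $1$-Lipschitz and $g$ vanishes outside $\B_R$, only $|\xi|\le R+1$ contributes. Covering this range of $\xi'$ by unit cubes gives the stated bound.\qed

\vskip0.3cm\noindent{\bf 6.2 The proof of Proposition~\ref{P41}}\vskip0.3cm

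Let $g_1$ be supported in $(2\delta,T)\times\B_R$. Fix $L\ge1$ and take $K=nL$. We put $w_j=0$ for $t\ge T$. The functions $w_j$ are continuous. Since the volatility is bounded, $0\le w_j\le w_1\le C_Ke^{-|x|^2/C_K}$. Put
$$\omega_j=\sum_{z\in\mathbb Z^n}\ \max_{x\in z+[0,1]^n}w_j(\delta,x).$$

{\it Step 1. If $\varphi\in\cP$ is $L$-Lipschitz in $t$, then $\int g_j\,d\nu_k[\varphi]\le C(n)\,\omega_j$.}

By mollification we may assume that $\varphi$ is smooth. Let $S=I+D^2\varphi$ and $m=e_{n-k}(S)\ge e_{n-k}(D^2\varphi)$. Let $\cT_l$ be the derivative of $e_{l+1}$ at $S$, with $\cT_{-1}=0$. These are the Newton tensors. They are divergence free in $x$ because $S$ is a Hessian~\cite{Re}. The $i$-th eigenvalue of $\cT_l$ is the $l$-th elementary symmetric function of the eigenvalues of $S$ other than the $i$-th. Put
$$a=\big(\cT_{n-k}+\varphi_t\,\cT_{n-k-1}\big)/m .$$
Then
\begin{equation}\label{fp}
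m_t=\tr(\cT_{n-k-1}D^2\varphi_t)=\sum_{p,q}\partial_p\partial_q(a_{pq}\,m).
\end{equation}
The matrix $\cT_{n-k}/m$ lies between $0$ and $I$ and has trace $k$, so the sum of its $n-k+1$ smallest eigenvalues is at least $1$. Since $S\ge I$,
$$\tr\cT_{n-k-1}\le\tr(S\,\cT_{n-k-1})=(n-k)\,m .$$
As $0\le\varphi_t\le L$, it follows that $a\in\cA_K$ everywhere. Moreover $m\le C\det S$, and $x+D\varphi$ is injective and moves points by at most $1$. So $m(t,\cdot)$ has mass at most $C(n)$ on each unit cube.

The dynamic programming principle, used with a constant control $a^0\in\cA_K$, gives
$$w_j(t,x)\ge\E\Big[w_j\big(t+s,x+\sqrt{2a^0}B_s\big)+\int_0^sg_j\big(t+r,x+\sqrt{2a^0}B_r\big)dr\Big].$$
This inequality passes to $w=w_j*\eta_\varepsilon$. Hence $w_t+\tr(a^0D^2w)+g_j*\eta_\varepsilon\le0$ for $t\ge\delta$ and all $a^0\in\cA_K$. Take $a^0=a(t,x)$, multiply by $m$, and integrate over $[\delta,T+1]\times\R^n$. Integration by parts is justified by the Gaussian decay of $w$ and its derivatives. By \eqref{fp}, and letting $\varepsilon\to0$,
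$$\iint g_j\,m\le\int w_j(\delta,x)\,m(\delta,x)\,dx\le C(n)\,\omega_j .$$

{\it Step 2. For every $\varphi\in\cP$ we have $\int g_j\,d\nu_k[\varphi]\le C(n,R)/L+C(n)\,\omega_j$.}

Again let $\varphi$ be smooth, and truncate it in time:
$$\varphi^L(t,x)=\sup_{s\ge0}\big(\varphi(t+s,x)-Ls\big)=Lt+\sup_{r\ge t}\big(\varphi(r,x)-Lr\big).$$
The first expression shows that $\varphi\le\varphi^L\in\cP$. The second shows that $\varphi^L$ is $L$-Lipschitz in $t$, and that $\partial_t\varphi^L=L$ on the open set $O=\{\varphi^L>\varphi\}$. Let $\chi=\varphi^L*\eta_\varepsilon+\varphi+|x|^2/2$, normalized by $\chi(0,0)=0$. Then
$$\chi_t\det D^2\chi\ge\partial_t(\varphi^L*\eta_\varepsilon)\,e_{n-k}(D^2\varphi).$$
Lemma~\ref{L24} and Fatou's lemma give
$$L\,\nu_k[\varphi]\big(O\cap([0,T]\times\B_R)\big)\le C(n,R).$$
Outside $O$ we have $\nu_k[\varphi]\le\nu_k[\varphi^L]$ by Lemma~\ref{L21}(ii). Step 1, applied to $\varphi^L$, proves the claim.

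{\it Step 3.} Choose $\varphi\in\cP$ with $\nu_k[\varphi](E)>0$, and take $L$ so large that $C(n,R)/L<\nu_k[\varphi](E)$. By Step 2, $\omega_j$ does not tend to zero. If $\overline w$ vanished identically, Dini's theorem and the Gaussian bound would give $\omega_j\to0$. Hence $\overline w\not\equiv0$.\qed

\end{document}
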